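# The Exact Worst-Case False Discovery Rate of 2dFDR+ in the Gaussian Linear Model with Dense Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** The 2dFDR+ procedure of Roy, Chen and Zhang thresholds a marginal and a conditional statistic together, and estimates its false discoveries by resampling the covariate given the confounders. Its asymptotic guarantee assumes that the marginal statistic alone could already control the false discovery rate (FDR). We determine what remains without that assumption in the Gaussian linear model with independent errors, correlation statistics and a positive fraction of non-vanishing signals. At level $q<1/2$, the worst-case limiting FDR is exactly $2q$ when the covariate is resampled from its fitted regression on all the confounders. When the true conditional distribution is used, the worst case is exactly $q+q\log(1/q)$ for one confounder, and it tends to one as confounders are added. These values follow from a single halfspace-depth formula. The construction also disproves the finite-sample guarantee stated for a version of 2dFDR+ under the global null. A projection of the resamples restores asymptotic control in the linear model. If confounder effects may be arbitrary functions that vary with the sample size, the worst-case FDR tends to one for every sampler that ignores the features, consistently reproduces the covariate–confounder correlation and does not nearly copy the covariate.

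**Keywords:** Conditional Randomization, Confounding Factor, False Discovery Rate, Halfspace Depth, Multiple Testing.

## 1 Introduction

An omics association study tests thousands of features against one covariate while adjusting for variables such as age, sex and batch. Adjustment costs power, and many features do not need it. Yi et al. (2021) proposed to recover the loss by requiring both the unadjusted and the adjusted statistic to exceed data-driven cutoffs. Roy, Chen and Zhang (2022), henceforth RCZ, developed this idea into the model-free procedure 2dFDR+. It redraws the covariate given the confounders, counts how many resampled statistics pass each pair of cutoffs, and picks the pair with the most rejections among those whose estimated false discovery proportion (FDP) is at most $q$.

RCZ state three guarantees for the oracle procedure, which resamples from the true conditional distribution. Their Theorem 1 asserts finite-sample control under the global null when the cutoffs move along a monotone path. Their Theorem 2 gives asymptotic FDR control, and their Corollary 1 bounds the relative power loss against the one-dimensional (1d) procedure by $q$.

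The last two results rest on their Assumption 3, which requires a fixed cutoff on the *marginal* statistic alone to have limiting FDP below $q$. Strong confounding is precisely the situation in which this fails. We ask how far the guarantees extend to it. Items 1–3 below concern the Gaussian linear model with independent errors and correlation statistics.

1. When a positive fraction of the features carry non-vanishing signals, we find the exact worst-case limiting FDR for every asymptotically normal sampler in the sense of Assumption 1 (Theorem 1). At $q=0.05$ it is $0.10$ for residual permutation on all the confounders. For the oracle it is $0.20$, $0.43$ and $0.85$ with one, two and five confounders. The 1d procedure is asymptotically valid in all these cases.
2. Theorem 1 of RCZ is false with two or more confounders. Also, with a probability that we compute, the oracle procedure can lose almost every signal that the 1d procedure finds (Theorem 2).
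3. Forcing every resample to have the observed correlations with the confounders restores asymptotic control for dense signals (Proposition 2).
4. With one continuous confounder whose effects are unrestricted and may vary with the sample size, no consistent, non-degenerate sampler that ignores the features keeps the worst-case FDR away from one (Theorem 3). Here the marginal statistic is the correlation and the conditional statistic is arbitrary.

The closest related work concerns the Benjamini–Hochberg procedure under dependence. Su (2018) proved the bound $q+q\log(1/q)$ for compliant procedures with positively dependent null $p$-values. Dobriban (2026) and Lei (2026) built Gaussian factor models in which two-sided tests exceed the nominal level. Lei showed that the worst one-factor inflation has order $\sqrt{\log(1/q)}$, and his lower bound on the FDR at $q=0.05$ is $0.063$. Li and Zhang (2027) found the worst case for conditionally i.i.d. nulls, and Zhang (2026) showed that mirror thresholds fail when a block of nulls moves together.

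From Su and Lei we borrow the device of expressing the worst FDP as a truncated ratio and integrating it. Our linear model, however, has no latent factor, and its null conditional statistics are exactly independent. The inflation is created by the marginal filter and the resampling.

Resampling a covariate given confounders goes back to the conditional randomization test of Candès et al. (2018). Niu et al. (2022) compare known and fitted distributions for a single such test. Our correction applies the known idea of conditioning on a sufficient statistic (Langsrud, 2005; Huang and Janson, 2020). Theorem 3 hides randomness in a continuous confounder, as Shah and Peters (2020) do.

Section 2 sets up the problem and Section 3 describes the samplers. Section 4 gives the worst-case results, and Section 5 treats the correction and its limits. Section 6 concludes. All proofs are in the Appendix.

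## 2 Problem Statement

We observe $n$ i.i.d. samples from
$$X=Z^\top\gamma+\eta,\qquad Y_j=\alpha_jX+Z^\top\beta_j+e_j,\quad 1\le j\le m. \tag{1}$$
The confounder $Z\in\mathbb R^d$ has mean zero and identity covariance, and is otherwise arbitrary. The errors $\eta,e_1,\dots,e_m$ are i.i.d. $N(0,1)$ and independent of $Z$. Feature $j$ is null if $\alpha_j=0$, and $\mathcal M_0$ is the set of nulls.

The law of $Z$, the vector $\gamma\ne0$ and the level $q\in(0,1/2)$ are fixed. As $n\to\infty$, both $m$ and the number $B$ of resamples diverge, at arbitrary rates.

A *configuration* is an array $(\alpha_j,\beta_j)_{j\le m}$, which may depend on $n$. It is *dense* if, for some $c>0$ and all large $n$, at least $cm$ features have $|\alpha_j|\ge c$. It is *fixed* if the coefficients take finitely many values, not depending on $n$, in converging proportions.

Tildes denote centered sample vectors and matrices. Put $A=(\tilde Z^\top\tilde Z)^{1/2}$, $Q=\tilde ZA^{-1}$ and $P^\perp=I-QQ^\top$. For a centered vector $x$ define
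$$u(x)=\frac{Q^\top x}{\|x\|},\qquad s(x)=\sqrt{1-\|u(x)\|^2},\qquad \omega(x)=\frac{P^\perp x}{\|P^\perp x\|}.$$
Thus $u(x)$ lists the sample correlations of $x$ with the orthonormalized confounders.

Let $\tilde X_0=\tilde X$, let $\tilde X_1,\dots,\tilde X_B$ be the resamples, and write $u_b,s_b,\omega_b$ for the above quantities at $\tilde X_b$. Write $v_j=u(\tilde Y_j)$ and $\sigma_j=s(\tilde Y_j)$. The absolute correlation and absolute partial correlation are
$$T^M_{j,b}=\big|u_b^\top v_j+s_b\sigma_j\,\omega_b^\top\omega(\tilde Y_j)\big|,\qquad T^C_{j,b}=\big|\omega_b^\top\omega(\tilde Y_j)\big|. \tag{2}$$
The absolute $t$-statistics and the RV coefficients used by RCZ are increasing functions of these and give the same rejections. If some quantity above is undefined, nothing is rejected. Under our assumptions this event has vanishing probability, and we ignore it in limits.

For $t=(t_1,t_2)\in[0,\infty)^2$, let $R_b(t)$ count the features with $T^M_{j,b}\ge t_1$ and $T^C_{j,b}\ge t_2$. Let $V_b(t)$ count the nulls among them. Call $t$ *feasible* if
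$$\hat V(t):=\frac1{B+1}\sum_{b=0}^BR_b(t)\le q\,\{1\vee R_0(t)\}.$$
2dFDR+ uses a feasible $t^*$ that maximizes $R_0$, with ties broken arbitrarily. We write $R=R_0(t^*)$, $\mathrm{FDP}=V_0(t^*)/(1\vee R)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. The 1d procedure does the same with $t_1=0$. The *path version* in Theorem 1 of RCZ uses the first feasible point of a prescribed nondecreasing sequence of cutoffs.

**Example 1** (informal). Let $d=1$. Suppose that a large group of nulls is almost determined by $Z$ and a small group of signals is almost determined by $X$. Every null has marginal statistic close to $|u_0|$, so all of them pass a cutoff $t_1$ just below $|u_0|$. In resample $b$ they pass it only if $|u_b|\ge|u_0|$, approximately.

If a fraction $D$ of the resamples do so, then $\hat V\approx DV_0$. The procedure lowers $t_2$ until its estimate reaches $q$, at which point the FDP is about $1\wedge(q/D)$. A fitted sampler is centered at $u_0$, so $D\approx1/2$. For the oracle, $D$ is approximately uniform on $(0,1)$.

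## 3 Resampling the Covariate

Let $\mathcal G$ be generated by the observations of $(X,Z)$, including any further ones that come without features. A *sampler* draws $\tilde X_1,\dots,\tilde X_B$ i.i.d. given $\mathcal G$, using only $\mathcal G$ and external randomness.

**Assumption 1.** There are a positive definite matrix $\Sigma$ and $\mathcal G$-measurable vectors $\Delta_n\to^d\Delta$ such that:

(i) the conditional law of $\sqrt n(u_1-u_0)+\Delta_n$ given $\mathcal G$ converges weakly, in probability, to $N(0,\Sigma)$;

(ii) $\sqrt n\,\omega_1^\top\omega_0=O_p(1)$.

Here $\Delta_n$ is the offset of the observed correlations from the center of the resampled ones. Let $\bar\Phi$ be the standard normal tail function, and define
$$M=\max_{\|w\|=1,\;w^\top\gamma\ge0}\frac{w^\top\Delta}{\sqrt{w^\top\Sigma w}}. \tag{3}$$
Then $\bar\Phi(M)$ is the limiting halfspace depth (Tukey, 1975) of $u_0$ among the $u_b$, with directions restricted to a hemisphere.

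For i.i.d. standard normal $G_i$, put $M_1=G_1$ and $M_d=\{(G_1)_+^2+G_2^2+\dots+G_d^2\}^{1/2}$ for $d\ge2$.

**Proposition 1.** *The following samplers satisfy Assumption 1.*

*(a) The oracle sampler, with $M\sim M_d$.*

*(b) The Gaussian parametric bootstrap, fitted by maximum likelihood to $N\ge n$ pairs $(X,Z)$ that include the study sample. If $n/N\to1-\kappa$, then $M\sim\sqrt\kappa\,M_d$.*

*(c) Residual permutation or residual bootstrap from the regression of $X$ on the first $r$ coordinates of $Z$, provided the other coordinates of $\gamma$ vanish. Here $M\sim\chi_{d-r}$, with $\chi_0=0$.*

The usual implementation is (c) with $r=d$. The case $r<d$ arises, for example, when $Z$ is a spline basis in one confounder and $X$ is modeled, correctly, as linear in that confounder.

## 4 Worst-Case FDR and Power Analysis

Define
$$\Psi(q)=\mathbb E\left[1\wedge\frac q{\bar\Phi(M)}\right].$$

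**Theorem 1.** *Consider model (1), the statistics (2) and a sampler satisfying Assumption 1.*

*(a) For every dense configuration, 2dFDR+ has $\limsup\mathrm{FDR}\le\Psi(q)$, and the 1d procedure has $\limsup\mathrm{FDR}\le q$.*

*(b) For every $\varepsilon>0$ there is a fixed dense configuration on which 2dFDR+ has $\liminf\mathrm{FDR}\ge\Psi(q)-\varepsilon$.*

When the regression on all confounders is fitted in the study sample, $M=0$ and $\Psi(q)=2q$. For the oracle with $d=1$, $\bar\Phi(M)$ is uniform and $\Psi(q)=q+q\log(1/q)$. Since $M_d\to\infty$ in probability, the oracle's worst case tends to one as $d$ grows. For $d\ge2$, Proposition 1(b) shows that the worst case *increases* as extra data improve the estimate of the law of $X$ given $Z$. None of these values depends on the size of $\gamma\neq0$.

Let $z_q=\bar\Phi^{-1}(q)$.

**Theorem 2.** *In the setting of Theorem 1, let $\varepsilon>0$.*

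*(a) There are a fixed all-null configuration and a constant $c>0$ such that*
$$\liminf\mathbb P(R\ge cm)\ge\mathbb P(M>z_q)-\varepsilon.$$
*This holds for 2dFDR+ and for the path version with cutoffs $(i/n,0)$, $1\le i\le n$. Conversely, both have $\limsup\mathbb P(R\ge cm)\le\mathbb P(M\ge z_q)$ for every all-null configuration and every $c>0$.*

*(b) There is a fixed dense configuration on which the following event has probability at least $\mathbb P(M>z_q)-\varepsilon$ for large $n$: the 1d procedure finds more than a fraction $1-\varepsilon$ of the signals, and 2dFDR+ finds less than a fraction $\varepsilon$.*

| Sampler | $M$ | $\Psi(q)$ | $\mathbb P(M>z_q)$ |
|---|---|---|---|
| Residual, $r=d$ | $0$ | 0.10 | 0 |
| Residual, $r=d-1$ | $\chi_1$ | 0.33 | 0.10 |
| Residual, $r=d-2$ | $\chi_2$ | 0.53 | 0.26 |
| Oracle, $d=1$ | $M_1$ | 0.20 | 0.05 |
| Oracle, $d=2$ | $M_2$ | 0.43 | 0.18 |
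| Oracle, $d=3$ | $M_3$ | 0.61 | 0.35 |
| Oracle, $d=5$ | $M_5$ | 0.85 | 0.68 |

Table 1: The constants of Theorems 1 and 2 at $q=0.05$, by numerical integration.

**Remark 1.** For $d\ge2$ we have $\mathbb P(M_d>z_q)\ge\mathbb P(|G_2|>z_q)=2q$. Theorem 2(a) therefore contradicts Theorem 1 of RCZ for all large $n$. Their proof invokes symmetry among the resamples after conditioning on a filtration. That filtration records which features survive in which resample, so the symmetry is lost.

**Remark 2.** Theorem 2 and Corollary 1 of RCZ are not contradicted. In our extremal configurations most features are null and their marginal $t$-statistics diverge, so Assumption 3 of RCZ fails. Our results show that this assumption cannot be dropped from either statement.

## 5 Correcting the Resamples

### 5.1 A known regression model

The inflation comes from the difference between $u_b$ and $u_0$. We can remove this difference by replacing each resample with
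$$\tilde X_b^\dagger=QQ^\top\tilde X+\|P^\perp\tilde X\|\,\omega_b. \tag{4}$$
The conditional statistics do not change, so the corrected procedure still makes at least as many rejections as the 1d procedure.

**Proposition 2.** *In model (1) with the statistics (2), 2dFDR+ based on (4) satisfies*
$$\mathbb E\big[\mathrm{FDP}\cdot\mathbf 1\{R\ge cm\}\big]\le q+\frac Cc\sqrt{\frac{\log(m+1)}m}$$
*for every sampler, configuration, $c>0$, $m$, $B$ and $n\ge d+4$, where $C$ is an absolute constant. Under Assumption 1(ii), $\limsup\mathrm{FDR}\le q$ for every dense configuration.*

### 5.2 Arbitrary confounder effects

The correction uses a known space that contains the confounder effects. A main aim of 2dFDR+ is to avoid such knowledge. The next result shows that a better model for $X$ given $Z$ cannot replace it, if control is to hold uniformly.

**Theorem 3.** *Let $Z\sim N(0,1)$, let $X$ be as in (1), and let $Y_j=f_j(Z)+e_j$, so that every feature is null. Let $T^M$ be the absolute correlation and $T^C$ any nonnegative statistic. Suppose the sampler satisfies*
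$$u_1-u_0\to^p0\qquad\text{and}\qquad\mathbb P(\omega_1^\top\omega_0\le c_0)\to1\ \text{ for some }c_0<1.$$
*Then, with the supremum taken at each $n$ over all $f_1,\dots,f_m$ with $\mathbb Ef_j(Z)^2\le2$,*
$$\lim_{n\to\infty}\ \sup_{f_1,\dots,f_m}\mathrm{FDR}=1.$$

This is model (4) of RCZ under the global null, and the features are independent given $Z$. The conditions hold for every sampler in Proposition 1, with or without our correction. Since $q$ is arbitrary, lowering the nominal level by a constant factor does not help.

## 6 Conclusion

In the Gaussian linear model with dense signals, the worst-case FDR of 2dFDR+ is determined by the depth of the observed covariate–confounder correlations among the resampled ones. Holding those correlations fixed removes the inflation. For arbitrary confounder effects, no sampler covered by Theorem 3 gives uniform control.

These are asymptotic worst-case results. The extremal configurations contain tight clusters of strongly confounded features, and we make no claim about the inflation in a typical study. The results do not concern the original 2dFDR of Yi et al. (2021), which does not resample the covariate.

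## A Appendix

Write $\mathrm{av}_b$ for the average over $0\le b\le B$, and put $\bar V=\mathrm{av}_bV_b\le\hat V$. By the law of large numbers, $A/\sqrt n\to^pI$ and $u_0\to^p\gamma/\sqrt{1+\|\gamma\|^2}$.

Among features with equal coefficients, the pairs $(j,b)$ with $b\ge1$ are identically distributed. Hence, by Markov's inequality, a property that holds for one pair with probability tending to one holds for all but an $o_p(1)$ fraction of the pairs. The same applies to the pairs $(j,0)$. We use this without comment.

### A.1 The upper bound

Let $\xi$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{n-d-1}$. With the probability taken over $\xi$ only, put
$$H_b(t)=\frac1m\sum_{j\in\mathcal M_0}\mathbb P_\xi\big(|u_b^\top v_j+s_b\sigma_j\xi|\ge t_1,\ |\xi|\ge t_2\big).$$

**Lemma 1.** *For every $b$, $\ \mathbb E\sup_t|V_b(t)/m-H_b(t)|\le\varepsilon_m:=2\sqrt{2\log\{2(m+1)^2\}/m}$.*

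*Proof.* Condition on $\mathcal G$, the resamples, and $(Q^\top\tilde e_j,\|P^\perp\tilde e_j\|)$ for $j\in\mathcal M_0$. These determine $H_b$. The null vectors $\omega(\tilde Y_j)$ remain independent and uniform on the unit sphere of the residual space. By (2), the null pairs $(T^M_{j,b},T^C_{j,b})$ are independent and $V_b(t)/m$ has mean $H_b(t)$.

Quadrants cut at most $(m+1)^2$ subsets out of $m$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give the bound. ∎

Assumption 1(i) implies
$$\sup_{\|w\|=1,\ z\in\mathbb R}\left|\mathrm{av}_b\mathbf 1\{\sqrt n\,w^\top(u_b-u_0)\ge-z\}-\bar\Phi\!\left(\frac{w^\top\Delta_n-z}{\sqrt{w^\top\Sigma w}}\right)\right|\to^p0. \tag{5}$$
Indeed, halfspaces form a Vapnik–Chervonenkis class, so the average is uniformly close to the conditional probability given $\mathcal G$. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962).

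Let $M^{(n)}$ be (3) with $\Delta_n$ in place of $\Delta$. Then $M^{(n)}\to^dM$.

**Lemma 2.** *Under Assumption 1, for every configuration, $\ \sup_t\{\bar\Phi(M^{(n)})V_0(t)-\hat V(t)\}\le o_p(m)$.*

*Proof.* Define
$$\hat D=\inf\big\{\mathrm{av}_b\mathbf 1\{w^\top(u_b-u_0)\ge0\}:\ \|w\|=1,\ w^\top u_0\ge-n^{-1/8}\big\}.$$
This set of directions converges in Hausdorff distance, in probability, to the hemisphere in (3). By (5) and the tightness of $\Delta_n$, $\hat D=\bar\Phi(M^{(n)})+o_p(1)$. By Lemma 1, it suffices to prove $\mathrm{av}_bH_b\ge\hat DH_0-o_p(1)$ uniformly in $t$.

For $n\ge d+4$, the density $\varphi_n$ of $\xi$ is symmetric, unimodal and at most $\sqrt n$. In particular, $|x|\varphi_n(x)\le1/2$. The event $|u_b^\top v_j+s_b\sigma_j\xi|\ge t_1$ says that $\xi$ lies outside the open interval with endpoints $(\pm t_1-u_b^\top v_j)/(s_b\sigma_j)$.

**Step 1.** Replace $s_b$ by $s_0$ in each term of $H_b$. This multiplies both endpoints by $s_b/s_0$. Since $\varphi_n(x)\le1/(2|x|)$, the term changes by at most $|\log(s_b/s_0)|$.

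**Step 2.** Suppose $\|v_j\|<n^{-1/4}$, so that $\sigma_j\ge1/2$. Replacing $u_b$ by $u_0$ moves each endpoint by at most $2n^{-1/4}\|u_b-u_0\|/s_0$. The term then equals the corresponding term of $H_0$, and it has changed by at most $4n^{1/4}\|u_b-u_0\|/s_0$.

**Step 3.** Suppose $\|v_j\|\ge n^{-1/4}$, and fix a value of $\xi$ with $|\xi|\le n^{-3/8}$. Let $w=\pm v_j/\|v_j\|$, where the sign is that of $u_0^\top v_j+s_0\sigma_j\xi$ (either sign if this is zero). Then $w^\top u_0\ge-|\xi|/\|v_j\|\ge-n^{-1/8}$. Every $b$ with $w^\top(u_b-u_0)\ge0$ satisfies
$$|u_b^\top v_j+s_0\sigma_j\xi|\ge|u_0^\top v_j+s_0\sigma_j\xi|,$$
and these $b$ make up a fraction at least $\hat D$.

Integrating over $\xi$ and summing over $j$ gives, for all $t$,
$$\mathrm{av}_bH_b(t)\ge\hat DH_0(t)-\mathbb P(|\xi|>n^{-3/8})-\mathrm{av}_b\Big[1\wedge\Big\{\Big|\log\frac{s_b}{s_0}\Big|+\frac{4n^{1/4}\|u_b-u_0\|}{s_0}\Big\}\Big].$$
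The first remainder vanishes because $\mathbb E\xi^2=1/(n-d-1)$. The second is $o_p(1)$ because $u_1-u_0=O_p(n^{-1/2})$ and $s_0$ has a positive limit. ∎

**Lemma 3.** *Under Assumption 1(ii),*
$$\varrho(\tau):=\limsup_n\sup_{\alpha_j,\beta_j}\mathbb P(\sqrt n\,T^C_{j,1}\ge\tau)\to0\quad\text{as }\tau\to\infty.$$
*For a dense configuration with constant $c$, the 1d procedure rejects all but $o_p(m)$ of the features with $|\alpha_j|\ge c$. Hence $\mathbb P(R\ge cm/2)\to1$.*

*Proof.* We have $P^\perp\tilde Y_j=\alpha_jP^\perp\tilde\eta+P^\perp\tilde e_j$, and the Gram matrix of $P^\perp\tilde\eta$ and $P^\perp\tilde e_j$ is $n\{I_2+o_p(1)\}$. So, uniformly in the coefficients,
$$T^C_{j,0}=\frac{|\alpha_j|}{\sqrt{1+\alpha_j^2}}+o_p(1),\qquad\sqrt n\,T^C_{j,1}\le\{1+o_p(1)\}\big(\sqrt n\,|\omega_1^\top\omega_0|+|\omega_1^\top\tilde e_j|\big).$$
Since $\omega_1^\top\tilde e_j\sim N(0,1)$, the first claim follows.

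Consequently $\mathbb E\hat V(0,n^{-1/4})\le m/(B+1)+o(m)=o(m)$. All but $o_p(m)$ features with $|\alpha_j|\ge c$ pass the cutoffs $(0,n^{-1/4})$, so this pair is feasible with probability tending to one. The 1d rejection sets are nested, and 2dFDR+ makes at least as many rejections as the 1d procedure. ∎

*Proof of Theorem 1(a).* On the event $R\ge cm/2$, feasibility of $t^*$ and Lemma 2 give
$$\bar\Phi(M^{(n)})\,\mathrm{FDP}\le q+o_p(1). \tag{6}$$
This event has probability tending to one by Lemma 3. Since $M^{(n)}\to^dM$ and $\mathrm{FDP}\le1$, we get $\limsup\mathrm{FDR}\le\Psi(q)$.

For the 1d procedure, $H_b(0,t_2)$ does not depend on $b$. Lemma 1 therefore gives
$$\sup_{t_2}|\bar V(0,t_2)-V_0(0,t_2)|=o_p(m), \tag{7}$$
and its FDP is at most $q+o_p(1)$ by Lemma 3. ∎

*Proof of Proposition 2.* Under (4), $u_b=u_0$ and $s_b=s_0$, so $H_b=H_0$. Lemma 1 gives $\mathbb E\sup_t|V_0(t)-\bar V(t)|\le2m\varepsilon_m$. On $\{R\ge cm\}$ we have $\mathrm{FDP}\le q+\sup_t|V_0(t)-\bar V(t)|/(cm)$, which proves the inequality. Lemma 3 gives the last claim. ∎

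### A.2 The extremal configurations

Choose unit vectors $w_1,\dots,w_K$ with $w_1^\top\gamma>\dots>w_K^\top\gamma>0$, and let $M_*$ be the maximum in (3) restricted to them. Such sets approximate the hemisphere arbitrarily well in Hausdorff distance; for $d=1$, take $K=1$. So $M_*\to M$ along a suitable sequence of sets.

Fix $\delta\in(0,1/4)$ and $\lambda\ge1$. Split the features into groups $I_0,\dots,I_K$ with $|I_k|/m\to p_k$ and $p_{k-1}=\delta p_k$. For $j\in I_k$ with $k\ge1$, set
$$\alpha_j=0,\qquad\beta_j=\lambda w_k.$$
The group $I_0$ is specified, or omitted, in each proof. Confounding places the null groups at distinct heights on the marginal axis, and each group is much larger than all those above it. The search over cutoffs can therefore exploit whichever group the resamples undercount most.

Write $o_*(1)$ for a variable that tends to zero in probability when first $n\to\infty$ and then $\lambda\to\infty$, with $\delta$ and the $w_k$ fixed. Put
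$$D_k=\bar\Phi\Big(w_k^\top\Delta_n\big/\sqrt{w_k^\top\Sigma w_k}\Big),\qquad\ell_k=\frac{\lambda\,w_k^\top\gamma}{\sqrt{(1+\lambda^2)(1+\|\gamma\|^2)}}.$$
Then $\min_kD_k\to^d\bar\Phi(M_*)$.

**Lemma 4.** *Let $1\le k\le K$. For $j\in I_k$ and $b\in\{0,1\}$, $T^M_{j,b}\to^p\ell_k$. There is a random $\hat t_k\in n^{-1}\mathbb Z$ with $\hat t_k\to^p\ell_k$ such that, for every fixed $\tau\ge0$, with $h=2\bar\Phi(\tau)$ and $t=(\hat t_k,\tau/\sqrt n)$,*
$$V_0(t)/m\ge hp_k-o_*(1),\qquad\bar V(t)/m\le hp_k(D_k+2\delta)+o_*(1).$$

*Proof.* **Step 1.** We first locate the marginal statistics. Put $L_k^2=\lambda^2\|Aw_k\|^2+n-1$ and $\bar v_k=\lambda Aw_k/L_k$. Then $L_k/\sqrt n\to^p\sqrt{1+\lambda^2}$ and $\bar v_k\to^p\lambda w_k/\sqrt{1+\lambda^2}$.

Let $j\in I_k$. Given $\mathcal G$, $\|\tilde Y_j\|^2$ has mean $L_k^2$ and variance at most $4L_k^2$. Hence $|\|\tilde Y_j\|-L_k|\le|\|\tilde Y_j\|^2-L_k^2|/L_k$ has conditional mean at most 2. With $x_b=\tilde X_b/\|\tilde X_b\|$, we have $x_b^\top\tilde Y_j=L_ku_b^\top\bar v_k+x_b^\top\tilde e_j$. Therefore
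$$\Big|T^M_{j,b}-|u_b^\top\bar v_k|\Big|\le\frac{\big|\|\tilde Y_j\|-L_k\big|+|x_b^\top\tilde e_j|}{L_k}, \tag{8}$$
and the right side has conditional mean at most $3/L_k$. This proves the first claim.

Let $\nu=(\lambda n)^{-1/2}$, and call $(j,b)$ *exceptional* if the left side of (8) exceeds $\nu$. By Markov's inequality, this has probability at most $3\lambda^{-1/2}+o(1)$. Exceptional pairs thus contribute $o_*(1)$ to both $V_0/m$ and $\bar V/m$. Let $\hat t_k$ be $u_0^\top\bar v_k-\nu$, rounded down to a multiple of $1/n$.

**Step 2.** Given $\mathcal G$ and $\tilde X_b$, the null statistics $T^C_{j,b}$ are i.i.d. copies of $|\xi|$, and $\sqrt n\,\xi\to^dN(0,1)$. So the fraction of each null group that passes the second cutoff tends to $h$ in $L^1$, uniformly in $b$. At $b=0$, every non-exceptional member of $I_k$ passes the first cutoff. This gives the bound on $V_0$.

**Step 3.** We bound $\bar V(t)/m$ group by group. The groups $1\le l<k$ contribute at most $h\sum_{1\le l<k}p_l+o_p(1)\le2\delta hp_k+o_p(1)$. The groups $l>k$ contribute $o_p(1)$, because $\ell_l<\ell_k$.

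For group $k$, we have $u_b^\top\bar v_k>0$ for all but an $o_p(1)$ fraction of the $b$. For such $b$ and $n\ge\lambda$, a non-exceptional pair passes the first cutoff only if $\bar v_k^\top(u_b-u_0)\ge-3\nu$. Apply (5) with $w=\bar v_k/\|\bar v_k\|$ and $z=3\lambda^{-1/2}/\|\bar v_k\|$. The fraction of $b$ satisfying this inequality is $D_k+o_*(1)$. By Step 2, group $k$ contributes at most $hp_kD_k+o_*(1)$. ∎

*Proof of Theorem 1(b).* On $I_0$ set $\alpha_j=\lambda$ and $\beta_j=0$. The observed marginal statistics of these signals converge to a limit exceeding $\lambda/\sqrt{1+\lambda^2}>\ell_1$, and their conditional statistics have a positive limit. So all but $o_p(m)$ of them pass each pair of cutoffs in Lemma 4.

Fix $y\in(0,1)$. For small $\delta$, define $\tau_k$ by $2\bar\Phi(\tau_k)=\delta^ky/(1-y)$, so that $hp_k=p_0y/(1-y)$. Let $W$ be the fraction of pairs $(j,b)$ with $j\in I_0$ for which $\sqrt n\,T^C_{j,b}\ge\tau_1$. By Lemma 3, $\limsup_n\mathbb EW\le\varrho(\tau_1)$. This bound does not depend on $\lambda$ and vanishes as $\delta\to0$.

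Since $\tau_k\ge\tau_1$, Lemma 4 gives, at $t=(\hat t_k,\tau_k/\sqrt n)$,
$$\frac{R_0(t)}m\ge\frac{p_0}{1-y}-o_*(1),\qquad\frac{\hat V(t)}{R_0(t)}\le yD_k+2\delta+W+o_*(1).$$
Suppose one of these $K$ pairs is feasible. By maximality, $R/m\ge p_0/(1-y)-o_*(1)$. At most $|I_0|$ rejections are correct, so $\mathrm{FDP}\ge y-o_*(1)$. By the portmanteau theorem, for every $y'<y$,
$$\liminf_{\delta\to0}\liminf_{\lambda\to\infty}\liminf_{n\to\infty}\mathbb P(\mathrm{FDP}>y')\ge\mathbb P\{y\,\bar\Phi(M_*)<q\}.$$
Let $y\downarrow y'$, integrate over $y'\in(0,1)$, and apply Fatou's lemma. The iterated lower limit of the FDR is at least $\mathbb E[1\wedge\{q/\bar\Phi(M_*)\}]$.

It remains to choose the $w_k$ so that this exceeds $\Psi(q)-\varepsilon$, then a small $\delta$, and then a large $\lambda$. The resulting configuration is fixed and dense. ∎

*Proof of Theorem 2.* (a) Omit $I_0$ and take $\tau=0$. At $t=(\hat t_k,0)$, Lemma 4 gives
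$$R_0(t)/m\ge p_k-o_*(1),\qquad\hat V(t)/R_0(t)\le D_k+2\delta+o_*(1).$$
These points lie on the stated path with probability tending to one. If one of them is feasible, both procedures make at least $R_0(t)$ rejections. Choose the $w_k$, $\delta$ and $\lambda$ in this order, and take $c=p_1/2$.

For the converse, (6) holds for both procedures on $\{R\ge cm\}$, where $\mathrm{FDP}=1$. This event therefore forces $\bar\Phi(M^{(n)})\le q+o_p(1)$.

(b) On $I_0$ set $\alpha_j=1$ and $\beta_j=-(1+\|\gamma\|^{-2})\gamma$. Then $\mathrm{cov}(X,Y_j)=0$, so $T^M_{j,0}\to^p0$. By Lemma 3, the 1d procedure finds all but $o_p(m)$ of these signals.

The signals add at most $p_0+o(1)\le\delta p_k+o(1)$ to $\hat V/m$, so the argument in (a) holds with $3\delta$ in place of $2\delta$. For suitable parameters and large $n$, we obtain $R\ge3p_1m/4>3p_0m$ with probability at least $\mathbb P(M>z_q)-\varepsilon/2$.

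On the other hand, Lemma 4 and (7) give, uniformly over $t_1\le\ell_K/2$ and all $t_2$,
$$\hat V(t)\ge\bar V(0,t_2)-o_p(m)\ge V_0(t)-o_p(m).$$
A feasible pair of this kind satisfies $R_0(t)\le|I_0|+qR_0(t)+o_p(m)$, and hence $R_0(t)\le2p_0m+o_p(m)$. So $R>3p_0m$ forces $t_1^*>\ell_K/2$, outside an event of vanishing probability. Only $o_p(m)$ signals pass such a cutoff. ∎

### A.3 Proof of Proposition 1

Put $\theta(x)=Q^\top x/\|P^\perp x\|$ and $\theta_b=\theta(\tilde X_b)$. Then $u=\theta/\sqrt{1+\|\theta\|^2}$ and $\theta_0\to^p\gamma$. The Jacobian $J$ of this map at $\gamma$ is symmetric and positive definite, with $\gamma$ as an eigenvector. Any such matrix maps $\{w:w^\top\gamma\ge0\}$ onto itself.

If Assumption 1(i) holds for $\theta$ with $(\Delta,\Sigma)$, the delta method gives it for $u$ with $(J\Delta,J\Sigma J)$, and (3) is unchanged. We may therefore work with $\theta$. Let $\Sigma_0=I+\gamma\gamma^\top/2$.

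(a) and (b). Let $\hat g_N$ be the fitted slope divided by the fitted error standard deviation, computed from $N$ pairs. Set $\hat g_\infty=\gamma$ for the oracle. Given $\mathcal G$, we have $\theta_1=(A\hat g_N+G)/\chi$, with $G\sim N(0,I_d)$ and $\chi^2\sim\chi^2_{n-d-1}$ independent. Since $\chi-\sqrt n\to^dN(0,1/2)$, the conditional law of $\sqrt n\,\theta_1-A\hat g_N$ tends to $N(0,\Sigma_0)$.

Also $\sqrt n\,\theta_0=A\hat g_n$, so we take $\Delta_n=A(\hat g_n-\hat g_N)$. The least squares expansion is
$$\hat g_N=\gamma+\frac1N\sum_{i\le N}\Big\{Z_i\eta_i-\frac\gamma2(\eta_i^2-1)\Big\}+o_p(N^{-1/2}),$$
and its summands have covariance $\Sigma_0$. Hence $\Delta\sim N(0,\kappa\Sigma_0)$, with $\kappa=1$ for the oracle. As $\Sigma_0^{1/2}$ also preserves the halfspace, $M\sim\sqrt\kappa\,M_d$.

(c) Let $P_r$ project onto the first $r$ columns of $\tilde Z$. The residual vector is $\hat\eta=(I-P_r)\tilde\eta$. Let $\eta^*$ be its centered resample, so that $\tilde X_1=P_r\tilde X+\eta^*$. Both $Q^\top\hat\eta$ and $Q^\top\eta^*$ are $O_p(1)$, and $\|\eta^*\|^2-\|\hat\eta\|^2=O_p(\sqrt n)$. Expanding $\theta$ gives
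$$\sqrt n(\theta_1-\theta_0)+Q^\top\hat\eta=Q^\top\eta^*-\gamma\,\frac{\|\eta^*\|^2-\|\hat\eta\|^2}{2\sqrt n}+o_p(1).$$
The columns of $Q$ are centered and orthonormal. Its largest entry is $o_p(1)$, because $Z$ has finite variance. All empirical moments of $\hat\eta$ converge to those of $N(0,1)$.

For permutation, $\|\eta^*\|=\|\hat\eta\|$. Under the conditions just listed, the permutation central limit theorem (Noether, 1949) gives $Q^\top\eta^*$ the conditional limit $N(0,I)$. For the bootstrap, Lyapunov's theorem gives the right side the conditional limit $N(0,\Sigma_0)$.

In both cases $\Delta_n=Q^\top\hat\eta$. Given $\tilde Z$, it is centered normal with covariance $Q^\top(I-P_r)Q\to^p\mathrm{diag}(0_r,I_{d-r})$. Thus $\Delta\perp\gamma$. For unit $w$ we have $w^\top\Sigma w\ge1$, with equality when $w\perp\gamma$. It follows that $M=\|\Delta\|\sim\chi_{d-r}$.

Finally, in all three cases $\omega_0^\top\tilde X_1$ has conditional mean zero and conditional variance $O_p(1)$, while $\|P^\perp\tilde X_1\|/\sqrt n\to^p1$. This proves Assumption 1(ii). ∎

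### A.4 Proof of Theorem 3

**Step 1.** We construct the functions at random. Assume $\gamma>0$ without loss of generality, and put $\rho=\gamma/\sqrt{1+\gamma^2}$ and $s=\sqrt{1-\rho^2}$. Fix $\varepsilon\in(0,1)$. Choose $z>0$ and then $K$ so that
$$\bar\Phi\Big(\frac{s(1-c_0)z-1}{\sqrt2}\Big)\le\frac{\varepsilon q}{10},\qquad\{1-\bar\Phi(z)\}^K\le\varepsilon.$$
Take groups $I_1,\dots,I_K$ with limiting proportions $p_k$ satisfying $p_{k-1}=qp_k/20$.

Split the line into $n^3$ intervals of equal $N(0,1)$ probability. Let $g_1,\dots,g_K$ be step functions whose values on these intervals are i.i.d. $N(0,1)$, independent of everything else. For a constant $a$ and $j\in I_k$, set
$$f_j(Z)=a_kZ/\sqrt n+g_k(Z),\qquad a_k=(K+1-k)a.$$
With probability tending to one, all the $f_j$ satisfy the moment constraint and the $Z_i$ lie in distinct intervals. Up to an event of vanishing probability, we may thus treat the $\tilde g_k$ as independent centered versions of standard normal vectors, independent of $\mathcal G$, the resamples and the errors. In this proof, $o_*(1)$ refers to $n\to\infty$ followed by $a\to\infty$.

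**Step 2.** We choose the cutoffs. For $j\in I_k$, $\|\tilde Y_j\|^2/n\to^p2$. Since $u_b\to^p\rho$ and $x_b:=\tilde X_b/\|\tilde X_b\|=Qu_b+s_b\omega_b$,
$$\sqrt{2n}\,T^M_{j,b}=|S_{j,b}|+o_p(1),\qquad S_{j,b}=\rho a_k+\rho\,Q^\top\tilde g_k+s\,\omega_b^\top\tilde g_k+x_b^\top\tilde e_j.$$
Put $\zeta_k=\omega_0^\top\tilde g_k$ and $C_k=\rho a_k+\rho\,Q^\top\tilde g_k+s\zeta_k$. Then $S_{j,b}\sim N(\rho a_k,2)$, $C_k\sim N(\rho a_k,1)$, and the $\zeta_k$ are i.i.d. $N(0,1)$.

With probability at least $1-\varepsilon$, some $\zeta_k$ is at least $z$. From now on let $k$ be the first such index, and take $t=(C_k/\sqrt{2n},0)$. The probability that $C_k\le0$ vanishes as $a\to\infty$. For $j\in I_k$ we have $S_{j,0}=C_k+x_0^\top\tilde e_j$, so
$$R_0(t)/m\ge p_k/2-o_*(1).$$

**Step 3.** We bound $\hat V(t)/m$. The groups $l<k$ contribute at most $qp_k/10+o(1)$. The groups $l>k$ contribute $o_*(1)$, because $a_k-a_l\ge a$.

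Put $c_b=\omega_b^\top\omega_0$. Apart from an $o_*(1)$ fraction, the pairs of group $k$ that pass the cutoffs satisfy
$$c_b\le c_0\qquad\text{and}\qquad S_{j,b}-C_k\ge-1. \tag{9}$$
Given $\mathcal G$, $\tilde X_b$ and $\zeta_1,\dots,\zeta_K$,
$$S_{j,b}-C_k\sim N\big(-s(1-c_b)\zeta_k,\ 1+s^2(1-c_b^2)\big).$$
By the choice of $z$, (9) has conditional probability at most $\varepsilon q/10$. By Markov's inequality, the fraction of pairs in group $k$ that satisfy (9) is at most $q/10$, except with probability at most $\varepsilon$. Outside the exceptional events,
$$\hat V(t)/R_0(t)\le2q/5+o_*(1).$$

For large $a$ and then large $n$, the pair $t$ is therefore feasible, with $R_0(t)>0$, with probability at least $1-3\varepsilon$. All features are null, so the FDR averaged over $g_1,\dots,g_K$ is at least $1-3\varepsilon$. The moment constraint fails with vanishing probability, so some realization that satisfies it has $\mathrm{FDR}\ge1-4\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
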